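# Minimax Transfer Learning with Heterogeneous Feature Spaces in Monotone Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A target sample records all $p$ covariates, while each source sample records the response and a proper subset of them. We determine how much such sources help in nonparametric regression. We assume that the regression function increases in every covariate with slopes bounded above and below, that all samples share an unknown covariate density bounded above and below on the unit cube, and that the source errors are independent of the covariates and ordinary smooth. For fixed $p$, any fixed collection of feature sets, any target size and any common source size, we find the minimax $L_2$ rate up to logarithmic factors. It depends on the feature sets only through the number $r$ of covariates that are the sole omission of some source. If $r=0$, the sources do not improve the rate. If $r=1$, they remove at most one dimension. If $r\ge2$ and the source error laws are known, the sources alone estimate the regression function at a polynomial rate, without any complete observation. If the error laws and a monotone recalibration of the target are unknown, sufficiently large sources leave a problem of dimension $p$, $p-1$ or $1$, according as $r=0$, $r=1$ or $r\ge2$.

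## 1 Introduction

Large external studies seldom record every variable that a new study needs. Zheng, Huang and Zhao (2026) formulate this as transfer learning with heterogeneous feature spaces (HFS). The target observes $X_1,\ldots,X_p$, and source $k$ observes only the covariates in a set $\Theta_k$. For linear models, they combine imputation with importance weighting and state error bounds in terms of an effective sample size to which every source adds. They leave nonparametric regression open.

Two questions underlie their work. Which collections of incomplete sources can replace complete target data? How much is each source worth? We answer both for monotone nonparametric regression.

The problem has three difficulties. First, no source sees the interaction of all $p$ covariates, so the reduced regression functions do not determine the full one. Second, some covariates may never be recorded together in a source, so the sources offer no direct way to fit an imputation rule. Third, we assume no smoothness of the covariate density, so the estimating equations have unknown and irregular slopes.

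Our starting point is the conditional law of the error in the reduced model. In Zheng et al. (2026) this law is a nuisance in the denominator of a weight. Here it is the signal. After deconvolution, it describes the recorded covariates on each level set of the regression function. Monotonicity then allows two such descriptions to be joined.

Existing theory for incomplete covariates mostly restricts the form of the regression function. Risebrow and Berrett (2026) give minimax rates for linear regression, which depend on how often pairs of covariate blocks are observed together. Ray Choudhury et al. (2026) treat logistic regression with known observation probabilities and an unknown covariate law. Sell, Berrett and Cannings (2024) study nonparametric classification through a sparse ANOVA decomposition. When separate studies regress one outcome on different covariates, Kitagawa and Sawada (2023) obtain bounds on the full linear coefficients. Guo, Wildberger and Schölkopf (2024) use moments of residuals to learn derivatives with respect to an unobserved covariate.

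The closest method is unlinked monotone regression, which matches a deconvolved response distribution to the distribution of one covariate (Carpentier and Schlüter, 2016; Rigollet and Weed, 2019; Balabdaoui, Doss and Durot, 2021). Our estimator for one source is a conditional version of that idea, and it needs a sample from the full covariate law. With two sources we remove this need. To our knowledge, the resulting identification theorem and the minimax rates are new.

### 1.1 Contributions

First, we show that two sources, each omitting a different single covariate, identify both the regression function and the joint covariate law (Proposition 1). This requires known error laws with nonvanishing characteristic functions, a positive covariate density, and a continuous regression function that is strictly increasing in the two omitted covariates.

Second, under the assumptions in the abstract, we find the minimax rate for every collection of feature sets (Theorem 2). Let the target have size $n_0$ and each source size $n$. Suppose that the source error laws are known and ordinary smooth of order $\gamma\ge1$. Up to a logarithmic factor, the root mean squared $L_2$ error is

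$$
\psi_r=n_0^{-\frac1{p+2}}\wedge\Big(n^{-\frac1{p+2\gamma}}\vee\tau_r\Big),\qquad
\tau_r=\begin{cases}
1,&r=0,\\
n_0^{-\frac1{p+1}},&r=1,\\
(n_0n)^{-\frac1{2p+2\gamma}}\wedge n^{-\frac1{p+2\gamma+1}},&r=2,\\
0,&r\ge3.
\end{cases}\tag{1}
$$

Thus sample sizes do not combine additively, and for $r=2$ there is a regime in which they multiply. The upper bound comes from a new estimator, which we call Level-Set Balancing (LSB).

Third, we allow every source to have its own unknown error law, and we allow the target regression function to be an unknown monotone Lipschitz transform of the source one. The minimax rate becomes $\psi_r\vee n_0^{-1/3}$, up to logarithmic factors (Theorem 3). The estimator that attains it keeps the target-only rate when the sources are arbitrary.

### 1.2 Organization and notation

Section 2 presents the model and the estimator. Section 3 states the rates, Section 4 gives an example, and Section 5 discusses limitations. All proofs are in Appendix A.

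We write $[m]=\{1,\ldots,m\}$, and $\wedge$ and $\vee$ for minimum and maximum. The vector $e_k$ is the $k$th unit vector, and $x_{-k}$ is $x$ without its $k$th coordinate. The norm $\|\cdot\|$ is the Lebesgue $L_2$ norm for functions and the Euclidean norm for arrays. The Fourier transform is $\check\theta(t)=\int e^{-\mathrm its}\theta(s)\,ds$. Positive constants $c,C$ depend only on the fixed parameters $p,K,L,\gamma$ below and may change from line to line. Numbered constants do not change. Finally, $N=n_0+n$.

## 2 Nonparametric transfer under heterogeneous feature spaces

### 2.1 Heterogeneous feature spaces and the model

Fix $p\ge2$, $K\ge1$, $\gamma\ge1$ and $L\ge2^{\gamma+1}$. The target and source models are

$$
Y^{(0)}=f^{(0)}(X)+\epsilon^{(0)},\qquad Y^{(k)}=f(X)+\epsilon^{(k)},\quad k\in[K].
$$

We observe $n_0\ge2$ copies of $(X,Y^{(0)})$. For each $k\in[K]$, we observe $n\ge1$ copies of $(X_{\Theta_k},Y^{(k)})$, where $\Theta_k\subsetneq[p]$. All observations are independent, and every error is independent of its covariates.

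**Condition 1.**

(a) In all samples, $X$ has the same unknown density $\pi_X$ on $[0,1]^p$, with $1/L\le\pi_X\le L$.

(b) The function $f$ belongs to the class $\mathcal F$ defined by $|f(0)|\le L$ and
$$t/L\le f(x+te_j)-f(x)\le Lt$$
for all $j\in[p]$ and $t\ge0$ with $x,\,x+te_j\in[0,1]^p$.

**Condition 2.**

(a) The target error satisfies $\mathbb E\exp(t\epsilon^{(0)})\le\exp(t^2/2)$ for all real $t$.

(b) Each $\epsilon^{(k)}$, $k\in[K]$, has a density $g_k\in\mathcal G$. Here $\mathcal G$ consists of the densities $g$ with $\int e^{|y|/2}g(y)\,dy\le L$ whose characteristic function satisfies $|\varphi(t)|\ge L^{-1}(1+|t|)^{-\gamma}$ for all $t$.

Condition 1 permits interactions of every order. The class $\mathcal G$ contains the density $g_*$ with characteristic function $(1+t^2)^{-\gamma/2}$, which is the Laplace density when $\gamma=2$.

We consider two versions of the problem. In the *known-error model*, the $g_k$ are known and $f^{(0)}=f$. In the *unknown-error model*, the $g_k$ are unknown and $f^{(0)}=\Phi\circ f$. The recalibration $\Phi$ is an unknown nondecreasing $L$-Lipschitz function with $|\Phi(0)|\le L$. Transforms of this kind are used for classification by Reeve, Cannings and Samworth (2021).

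The feature sets enter the results through

$$
r=\#\{j\in[p]:\Theta_k=[p]\setminus\{j\}\text{ for some }k\in[K]\}.
$$

We relabel so that source $k$ omits exactly $X_k$ for $1\le k\le r$.

### 2.2 Level-set balancing at the population level

Let $S=f(X)$ and $W=(X_3,\ldots,X_p)$. The next result does not need Conditions 1 and 2.

**Proposition 1.** *Let $r\ge2$. Suppose that sources 1 and 2 share a positive covariate density on $[0,1]^p$ and have known error characteristic functions without real zeros. Suppose that $f$ is continuous, and strictly increasing in $x_1$ and in $x_2$. Then, for almost every $w$ and all $(x_1,x_2)\in(0,1)^2$, the value $f(x_1,x_2,w)$ is the unique maximizer of*

$$
H(s)=\mathbb P(X_1\le x_1,\,S\le s\mid W=w)+\mathbb P(X_2>x_2,\,S>s\mid W=w).
$$

*The maximum is $1-\mathbb P(X_1>x_1,X_2\le x_2\mid W=w)$. Consequently, the two source distributions identify $f$ and the law of $X$.*

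Given $S$ and $W$, the pair $(X_1,X_2)$ lies on a decreasing curve. Its law is therefore the countermonotone coupling of its margins (Fréchet, 1951), and each source supplies one margin. The inequality behind $H$ is of the type used by Makarov (1982) to bound the distribution of a sum.

Equivalently, an arc of a level curve has the same mass whether it is measured along the $X_1$ axis or the $X_2$ axis. Our estimator enforces this balance.

### 2.3 Level-set balancing in finite samples

**A table with estimable margins.** Let $m\ge2$ be a power of two. Fix a smooth $\kappa\ge0$ that is supported in $[-C_\kappa,C_\kappa]$, is positive on $[-(p+1)L,(p+1)L]$, and satisfies

$$
\sum_{j\in\mathbb Z}\kappa(s+j)=1,\qquad|\check\kappa(t)|\le Ce^{-c\sqrt{|t|}}.
$$

For example, dilate and normalize the bump $\exp\{-1/(1-s^2)\}$ and convolve it with the indicator of $[-1/2,1/2]$.

Put $M=\lceil(p+1)Lm+C_\kappa\rceil+2$, $m_0=2M$, and $m_k=m$ for $k\ge1$. For $i=(i_0,\ldots,i_p)\in[m_0]\times[m]^p$, let $Q_i=\prod_{j=1}^p((i_j-1)/m,\,i_j/m]$ and define

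$$
\Lambda_f(i)=mf(i_1/m,\ldots,i_p/m)+i_0-M,\qquad
\mu(i)=m^p\,\mathbb E\big[\mathbb I(X\in Q_i)\,\kappa_{i_0}(S)\big],
$$

where $\kappa_{i_0}(s)=\kappa(ms+i_0-M)$.

A unit step in any of the $p+1$ coordinates increases $\Lambda_f$ by an amount in $[1/L,L]$. Also, $\Lambda_f<0$ when $i_0=1$ and $\Lambda_f>0$ when $i_0=m_0$. Set $C_0=C_\kappa+pL$ and $c_0=L^{-1}\min_{|s|\le(p+1)L}\kappa(s)$. Since $mf$ varies by at most $pL$ on a cell,

$$
0\le\mu\le L,\qquad\mu(i)=0\ \text{ if }|\Lambda_f(i)|>C_0,\qquad\mu(i)\ge c_0\ \text{ if }|\Lambda_f(i)|\le L.\tag{2}
$$

Let $\mu_k$ be the sum of $\mu$ over the coordinate $i_k$. The target estimates $\mu_0$, and source $k$ estimates $\mu_k$ for $k\le r$. We use at most three sources.

For a working density $g_k^\circ\in\mathcal G$ with characteristic function $\varphi_k^\circ$, define the usual deconvolution (Stefanski and Carroll, 1990; Fan, 1991)

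$$
\mathcal D_k\theta(y)=\frac1{2\pi}\int e^{\mathrm ity}\,\frac{\check\theta(t)}{\varphi_k^\circ(t)}\,dt.
$$

Let $\mathbb P_k$ denote the average over sample $k$, and let $Q_{i,-k}$ be $Q_i$ without its $k$th factor. The estimated margins are

$$
\hat\mu_0=m^p\,\mathbb P_0\big[\mathbb I(X\in Q_i)\big],\qquad
\hat\mu_k=m^p\,\mathbb P_k\big[\mathbb I(X_{-k}\in Q_{i,-k})\,\mathcal D_k\kappa_{i_0}(Y^{(k)})\big].
$$

**Balance residuals.** Call $z=i_{-1}$ a *column*, and write $t=i_1$. A candidate $\tilde f\in\mathcal F$ has heights

$$
u_{\tilde f}(z)=\#\{t\in[m]:\Lambda_{\tilde f}(z,t)\le0\}.
$$

For a direction $k\in\{0,2,3\}$ with $k\le r$, write $a=i_k$ and hold all coordinates other than $a$ and $t$ fixed. In this plane, $\mu_1$ is a function of $a$, $\mu_k$ is a function of $t$, and $u_{\tilde f}$ is a nonincreasing function of $a$. Define

$$
\hat R_k[\tilde f](z)=\sum_{1<a'\le a}\hat\mu_1(a')\;-\sum_{u_{\tilde f}(a)<t\le u_{\tilde f}(1)}\hat\mu_k(t).\tag{3}
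$$

Let $R_k[\tilde f]$ be the same expression with the true margins.

**Combining two directions.** The noise in $\hat R_k$ accumulates along direction $k$, so it is small at high frequencies in that direction. When two residuals are available, we use the less noisy one at each frequency.

Let $\rho\le m$ be a power of two and let $k\in\{0,3\}$. Group the columns into *blocks* of $\rho$ consecutive values of $i_2$, with the other coordinates fixed. Let $\bar R_2$ be the value of $\hat R_2$ at the last column of each block, and let $\bar R_k$ be the block average of $\hat R_k$.

Consider the difference matrix on $\mathbb R^J$ given by $(\nabla x)_a=x_a-x_{a-1}$ with $x_0=0$. Let $\xi_{J,\alpha}$, $\alpha\in[J]$, be its right singular vectors. The corresponding singular values are

$$
2\sin\frac{(2\alpha-1)\pi}{2(2J+1)}\ge\frac{2\alpha}{3J}.\tag{4}
$$

Put $J_1=m/\rho$ and $J_2=m_k$. Let $\Pi$ act on the block index and on $i_k$ as the orthogonal projection onto the span of

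$$
\{\xi_{J_1,\alpha}\otimes\xi_{J_2,\beta}:\ \alpha/J_1\ge\beta/J_2\}.
$$

With norms taken over all blocks, the combined criterion is

$$
\mathcal Q[\tilde f]=\|\Pi\bar R_2[\tilde f]\|^2+\|(I-\Pi)\bar R_k[\tilde f]\|^2.
$$

Set $v_0=m^p/n_0$, $v=m^{p+2\gamma}/n$ and $\ell=C_1\log m$, where $C_1$ is sufficiently large. Also set $C_2=4L(C_0L+1)^2$. The estimator has four modes.

| Mode | Sources | Sample-size requirement | Directions |
|---|---|---|---|
| (a) | $r\ge1$ | $v\ell\le1$ and $mv_0\ell\le1$ | $k=0$ |
| (b) | $r\ge2$ | $mv\ell\le1$ | $k=2$ |
| (c) | $r\ge2$ | $v_0\ell\le\rho\le m$ and $\rho v\ell\le1$ | $2$ and $k=0$ |
| (d) | $r\ge3$ | $v\ell\le1$, with $\rho=1$ | $2$ and $k=3$ |

**Algorithm 1 (Level-Set Balancing).**

*Step 1 (Margins).* Compute $\hat\mu_k$ for $1\le k\le r\wedge3$. In modes (a) and (c), also compute $\hat\mu_0$.

*Step 2 (Boundary values).* For $1\le k\le r\wedge3$ and each line of $[m]^p$ parallel to axis $k$, find the smallest and largest values of $M-i_0$ at which $\hat\mu_k\ge c_0/2$. Use zero if there are none. Let $\hat{\mathcal F}$ consist of the $\tilde f\in\mathcal F$ for which, on every such line, the values of $m\tilde f(\cdot/m)$ at the first and last grid points are within $C_0$ of these two numbers, respectively.

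*Step 3 (Balancing).* In modes (a) and (b), minimize $\max_z|\hat R_k[\tilde f](z)|$ over $\hat{\mathcal F}$. In modes (c) and (d), minimize $\mathcal Q[\tilde f]$ over those $\tilde f\in\hat{\mathcal F}$ for which $\hat R_2[\tilde f]$ varies by at most $2C_2+1$ on every block. Return a minimizer $\hat f$, or a fixed member of $\mathcal F$ if no candidate is feasible.

The heights and the boundary estimates take finitely many values. Hence the minima are attained and $\hat f$ can be chosen measurably.

## 3 Properties of the LSB estimator

### 3.1 Preliminaries and regularity conditions

The working error laws need not be exact. Let $\varphi_k$ be the characteristic function of $g_k$, and let $C_3$ be sufficiently large.

**Condition 3.** For $1\le k\le r\wedge3$, the working density $g_k^\circ\in\mathcal G$ is nonrandom, and $|\varphi_k^\circ(t)-\varphi_k(t)|\le m^{-\gamma-3}$ whenever $|t|\le C_3m\log^2m$.

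The first lemma shows that the true function is balanced up to a constant. The second controls the noise.

**Lemma 1.** *Under Condition 1, all entries of all margins $\mu_k$ are at most $C$. In every plane used in (3), the heights $u=u_f$ satisfy:*

*(a) $0\le u(a-1)-u(a)\le L^2+1$;*

*(b) $|R_k[f]|\le C_2$;*

*(c) $\mu_k(t)\ge c_0$ whenever $u(m_k)<t\le u(1)$.*

**Lemma 2.** *Under Conditions 1–3, the following hold for $1\le k\le r\wedge3$.*

*(a) Every entry of $\hat\mu_k$ has bias at most $Cm^{-2}$ in absolute value.*

*(b) For every nonrandom array $w$, $\operatorname{Var}\langle w,\hat\mu_k\rangle\le Cv\|w\|^2$.*

*(c) A sum of $\hat\mu_k$ over an interval of values of $i_0$, with the other coordinates fixed, has variance at most $Cv$. One observation contributes at most $Cv$ to it in absolute value.*

*Moreover, $\hat\mu_0$ is unbiased and $\operatorname{Var}\langle w,\hat\mu_0\rangle\le Lv_0\|w\|^2$.*

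### 3.2 Theoretical results

**Theorem 1 (Error of LSB).** *Suppose that Conditions 1–3 and the requirements of the chosen mode hold. Then $\mathbb E\|\hat f-f\|^2\le Cm^{-2}$.*

**Remark 1.** Modes (b) and (d) use no target data. Modes (a) and (c) use the target covariates but not the target responses.

In the known-error model, define

$$
\mathfrak R_{\rm kn}=\sup_{g_1,\ldots,g_K\in\mathcal G}\ \inf_{\hat f}\ \sup\ \big(\mathbb E\|\hat f-f\|^2\big)^{1/2},
$$

where the inner supremum is over $f$, $\pi_X$ and the target error law allowed by Conditions 1 and 2.

**Theorem 2 (Minimax rate with known errors).** *For all proper subsets $\Theta_1,\ldots,\Theta_K$ of $[p]$, all $n_0\ge2$ and all $n\ge1$,*

$$
c\,\psi_r\le\mathfrak R_{\rm kn}\le C\,\psi_r\log N,
$$

*where $\psi_r$ is given by (1). The lower bound holds with $g_1=\cdots=g_K=g_*$ and standard normal target errors.*

Theorem 2 has three consequences. First, coverage of the covariates does not determine the value of the sources. Even if every set of $p-2$ covariates is recorded by an arbitrarily large source, the rate stays at $n_0^{-1/(p+2)}$ as long as $r=0$. Two distinct feature sets of size $p-1$ give consistency without target data.

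Second, for $r=2$ the rate is $(n_0n)^{-1/(2p+2\gamma)}$ throughout the range

$$
n_0^{(p+2\gamma)/p}\le n\le n_0^{(p+2\gamma+1)/(p-1)}.
$$

For source sizes with exponent strictly inside this range, the combined data give a polynomially faster rate than the target or the sources alone. Gains of this kind are also known under covariate shift with a common feature space; see Xiang, Zhou and Yang (2026). Here they arise because the samples control different frequencies of the error.

Third, a third distinct omission removes the term $\tau_2$. Further sources change the rate by at most a logarithmic factor.

We now turn to the unknown-error model. Let $\mathfrak R_{\rm un}$ be the minimax root mean squared $L_2$ error for $f^{(0)}$ when the inner supremum also runs over $g_1,\ldots,g_K$ and $\Phi$. The estimator runs Algorithm 1 over a net of working error laws and selects among the results using held-out target data.

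**Theorem 3 (Unknown errors and recalibration).** *Under Conditions 1 and 2, for all proper feature sets, all $n_0\ge2$ and all $n\ge1$,*

$$
c\,(\psi_r\vee n_0^{-1/3})\le\mathfrak R_{\rm un}\le C\,(\psi_r\vee n_0^{-1/3})\log^2N.
$$

*The upper bound is attained by an estimator with the following additional property. If the target satisfies the model but the source data are arbitrary and independent of the target, its root mean squared error is at most $Cn_0^{-1/(p+2)}$.*

Substituting in (1) gives the dimension that remains after transfer.

**Corollary 1.** *If $n\ge n_0^{(p+2\gamma+1)/3}$, then $\mathfrak R_{\rm un}$ is of order $n_0^{-1/(d+2)}$ up to a factor $\log^2N$, where*

$$
d=p\ \text{ if }r=0,\qquad d=p-1\ \text{ if }r=1,\qquad d=1\ \text{ if }r\ge2.
$$

Neither monotonicity nor the restriction on the source errors can simply be dropped.

**Proposition 2.** *For any proper feature sets, the minimax rate in the known-error model is of order $n_0^{-1/(p+2)}$ after either of the following changes.*

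*(a) The slope condition defining $\mathcal F$ is replaced by $|f(x+te_j)-f(x)|\le Lt$.*

*(b) The source errors are standard normal and $n\le n_0^a$ for a fixed $a$, on which the constants may depend.*

## 4 An example

Take $p=4$, known Laplace source errors, and $n=n_0^a$. With two sources that omit $X_1$ and $X_2$ respectively, Theorem 2 gives the rate $n_0^{-\theta}$ up to a logarithmic factor, where $\theta$ is as follows.

| Source size | $a\le4/3$ | $4/3\le a\le2$ | $2\le a\le3$ | $a\ge3$ |
|---|---|---|---|---|
| $\theta$ | $1/6$ | $a/8$ | $(1+a)/12$ | $a/9$ |

With only one of these sources, $\theta$ never exceeds $1/5$. With six sources that record the six pairs of covariates, $\theta=1/6$ for every $a$. In the unknown-error model with $\gamma=2$, each exponent is capped at $1/3$.

## 5 Discussion

In the monotone model studied here, the value of incomplete sources is determined by how many covariates are omitted singly. The information comes from the conditional distributions of the source responses. No model for the missing covariates given the observed ones is needed.

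The results have several limits. The dimension is fixed, and the sources share a size, a covariate law and a regression function. Logarithmic gaps remain, and we do not claim that Algorithm 1 runs in polynomial time. The lower bound $n_0^{-1/3}$ in Theorem 3 uses the unknown recalibration, and we do not know whether unknown error laws alone force it.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Dividing characteristic functions recovers the laws of $(X_1,W,S)$ and $(X_2,W,S)$. Hence $H$ is identified. Condition on $W=w$ and split the plane into the four quadrants at $(x_1,x_2)$. This gives

$$
\begin{aligned}
H(s)={}&1-\mathbb P(X_1>x_1,X_2\le x_2\mid w)\\
&-\mathbb P(X_1\le x_1,X_2\le x_2,S>s\mid w)-\mathbb P(X_1>x_1,X_2>x_2,S\le s\mid w).
\end{aligned}
$$

By monotonicity, the last two probabilities vanish at $s=f(x_1,x_2,w)$. By continuity of $f$ and positivity of the density, the first of them is positive for smaller $s$ and the second is positive for larger $s$. This identifies $f$ almost everywhere, and hence everywhere by continuity. The maximum values determine the law of $(X_1,X_2)$ given $W$, and the law of $W$ is observed. ∎

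### A.2 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** By (2), an axis-parallel line contains at most $2C_0L+1$ nonzero entries of $\mu$. This bounds the margins.

(a) If $u(a)<t\le u(a-1)$, then $-L<\Lambda_f(a-1,t)\le0$. At most $L^2+1$ values of $t$ satisfy this.

(b) We have $R_k[f](a)=B(a)-B(1)$, where

$$
\begin{aligned}
B(a)&=\mu\{a'\le a\}-\mu\{t>u(a)\}\\
&=\mu\{a'\le a,\ t\le u(a)\}-\mu\{a'>a,\ t>u(a)\}.
\end{aligned}
$$

On the first quadrant in the last line, $\Lambda_f(a',t)\le-(a-a'+u(a)-t)/L$. On the second, $\Lambda_f(a',t)>(a'-a+t-u(a)-1)/L$. By (2), each quadrant has mass at most $L(C_0L+1)^2$.

(c) For such $t$, we have $\Lambda_f(1,t)\le0<\Lambda_f(m_k,t)$. Some $a$ therefore has $|\Lambda_f(a,t)|\le L$, and (2) applies. ∎

**Proof of Lemma 2.** The statement about $\hat\mu_0$ follows from $\mathbb P(X\in Q_i)\le Lm^{-p}$.

(a) By Fourier inversion, uniformly in $s$,

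$$
\big|\mathbb E\,\mathcal D_k\kappa_{i_0}(s+\epsilon^{(k)})-\kappa_{i_0}(s)\big|
\le Cm^\gamma\int|\check\kappa(t)|(1+|t|)^\gamma\,|\varphi_k(mt)-\varphi_k^\circ(mt)|\,dt.
$$

Use Condition 3 for $|t|\le C_3\log^2m$ and the decay of $\check\kappa$ elsewhere. The right side is then at most $Cm^{-3}$. Multiplying by $m^p\,\mathbb P(X_{-k}\in Q_{i,-k})\le Lm$ proves (a).

(b) By Condition 1, $(X_{-k},S)$ has a density bounded by $L^2$. So does $(X_{-k},Y^{(k)})$. For each cell $Q=Q_{i,-k}$, put $\theta_Q=\sum_{i_0}w(Q,i_0)\kappa_{i_0}$. By Plancherel's identity,

$$
\operatorname{Var}\langle w,\hat\mu_k\rangle\le\frac{Cm^{p+1}}n\sum_Q\int(1+|t|)^{2\gamma}|\check\theta_Q(t)|^2\,dt.\tag{5}
$$

The supports of the $\kappa_{i_0}$ have bounded overlap. Hence $\|\theta_Q^{(j)}\|^2\le Cm^{2j-1}\|w(Q,\cdot)\|^2$ for $j=0$ and for $j=q:=\lceil\gamma\rceil$. Since $(1+|t|)^{2\gamma}\le m^{2\gamma}(1+|t|/m)^{2q}$, each integral in (5) is at most $Cm^{2\gamma-1}\|w(Q,\cdot)\|^2$. This proves (b).

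(c) Let $\theta$ be the sum of the $\kappa_{i_0}$ over an interval. It is bounded by one, and its support has bounded length. It is locally constant outside two intervals of length $C/m$, on which its $j$th derivative is $O(m^j)$. Integration by parts gives

$$
|\check\theta(t)|\le C(1+|t|)^{-1}(1+|t|/m)^{-q-1}.
$$

As $\gamma\ge1$, the integral in (5) is at most $Cm^{2\gamma-1}$, and $\sup|\mathcal D_k\theta|\le Cm^\gamma$. So the variance is at most $Cv$, and one observation contributes at most $Cm^{p+\gamma}/n\le Cv$. ∎

### A.3 Proof of Theorem 1

The class $\mathcal F$ is bounded, so we may assume that $m$ exceeds a large constant. Write

$$
u=u_f,\qquad\Delta=u_{\hat f}-u,\qquad\Delta_k=\hat R_k[\hat f]-\hat R_k[f].
$$

For real numbers, write $x\simeq y$ if $x=\lambda y+\theta$ with $c\le\lambda\le C$ and $|\theta|\le C$. After a change of constants, this relation is symmetric and transitive. It implies $xy\ge c(x^2+y^2)-C$.

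**Step 1: a good event.** Let $\mathcal E$ be the event that the following hold.

1. Entrywise, $|\hat\mu_k-\mu_k|\le c_0/4$ for $1\le k\le r\wedge3$. In mode (a), this also holds for $k=0$.
2. In modes (a) and (b), $\max_z|\hat R_k[f]-R_k[f]|\le1$. In mode (c), $\hat R_2[f]-R_2[f]$ varies by at most one on every block.
3. In mode (c), $|\hat\mu_0(A)-\mu_0(A)|\le\rho/(2L)$ for every set
$$
A=\{(u(z)+d,i_2,\ldots,i_p):z\in\mathcal B\}\cap[m]^p,
$$
where $\mathcal B$ is a block and $d$ is an integer with $|d|\le m$.

These statements concern at most $m^C$ sums over nonrandom sets of entries. Each set has $O(m)$ entries, so each bias is $O(1/m)$ by Lemma 2(a).

Each sum has variance at most $C/\ell$, after division by $\rho$ in item 3. For items 1 and 3 this is immediate from Lemma 2. In item 2, mode (a) involves an interval sum covered by Lemma 2(c) and at most $m$ target entries. Modes (b) and (c) involve $O(m)$ and $O(\rho)$ source entries respectively, by Lemma 1(a), all with the same $i_0$.

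In every case, one observation contributes at most $C/\ell$. Bernstein's inequality gives $\mathbb P(\mathcal E^c)\le m^Ce^{-c\ell}\le m^{-2}$ for large $C_1$. Steps 2–4 are carried out on $\mathcal E$.

**Step 2: boundary values.** Consider a grid line in Step 2 of Algorithm 1, and let $F^-$ and $F^+$ be the end values of $mf(\cdot/m)$ on it. By (2), $\mu_k=0$ unless $M-i_0\in[F^--C_0,F^++C_0]$. Also $\mu_k\ge c_0$ when $M-i_0\in[F^--L,F^++L]$. The two thresholded values are therefore within $C_0$ of $F^-$ and $F^+$.

Thus $f\in\hat{\mathcal F}$. By Lemma 1(b) and item 2, $f$ is feasible in Step 3 of the algorithm. It follows that

$$
|\Lambda_{\hat f}-\Lambda_f|\le2C_0\quad\text{on the faces }i_k\in\{1,m\},\quad1\le k\le r\wedge3.\tag{6}
$$

Hence $|\Delta|\le2C_0L+1$ at $a=1$ and $a=m_k$ in each available direction $k\in\{2,3\}$. In direction $0$, $\Delta=0$ at both ends.

**Step 3: residual differences track height differences.** Consider a direction $k$ covered by item 1. By (3), $\Delta_k(a)$ is the signed sum of $\hat\mu_k(t)$ over the $t$ between $u(a)$ and $u_{\hat f}(a)$, minus the corresponding sum at $a=1$. The latter has $O(1)$ bounded terms.

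Both height functions are monotone, and their end values differ by $O(1)$. So all but $O(1)$ terms of the former sum have $u(m_k)<t\le u(1)$. By Lemma 1(c), those terms lie in $[c_0/2,C]$. Therefore

$$
\Delta_k(z)\simeq\Delta(z)\quad\text{for every column }z.\tag{7}
$$

In modes (a) and (b), minimality gives $|\Delta_k|\le2(C_2+1)$. Thus $|\Delta|\le C$ and $\|\Delta\|^2\le Cm^p$.

**Step 4: two directions.** Consider modes (c) and (d). Put $\bar\Delta_j=\bar R_j[\hat f]-\bar R_j[f]$ for $j\in\{2,k\}$. Both $f$ and $\hat f$ satisfy the block constraint, so (7) gives

$$
\bar\Delta_2(\mathcal B)\simeq\Delta(z)\quad\text{for every }z\in\mathcal B.\tag{8}
$$

We claim that $\bar\Delta_k\simeq\bar\Delta_2$ on every block. In mode (d) this follows from (7).

In mode (c), $\Delta_0(z)$ is exactly the signed $\hat\mu_0$-mass between the two heights. Item 3 and (8) give

$$
|\bar\Delta_0|\le2L\max_{\mathcal B}|\Delta|\le C(1+|\bar\Delta_2|).
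$$

If $|\bar\Delta_2|$ exceeds a large constant, then by (8) all $\Delta(z)$ in the block have the sign of $\bar\Delta_2$ and absolute value at least $c|\bar\Delta_2|$. The region between the heights then contains $\min_{\mathcal B}|\Delta|$ disjoint sets $A$ from item 3, each with $\rho$ cells. Each has $\hat\mu_0(A)\ge\rho/(2L)$. Since $\hat\mu_0\ge0$, the average $\bar\Delta_0$ has the sign of $\bar\Delta_2$ and absolute value at least $c|\bar\Delta_2|$. This proves the claim.

The ratio of $\bar\Delta_k$ to $\bar\Delta_2$ may vary irregularly between blocks, but their inner product is still coercive. We split it orthogonally, as in the div–curl argument of Murat (1978). With $N_b=m_0m^{p-1}/\rho$ blocks,

$$
\begin{aligned}
c\big(\|\bar\Delta_2\|^2+\|\bar\Delta_k\|^2\big)-CN_b
&\le\langle\bar\Delta_2,\bar\Delta_k\rangle\\
&=\langle\Pi\bar\Delta_2,\bar\Delta_k\rangle+\langle\bar\Delta_2,(I-\Pi)\bar\Delta_k\rangle\\
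&\le2\sqrt{\mathcal Q[f]}\,\big(\|\bar\Delta_2\|+\|\bar\Delta_k\|\big).
\end{aligned}
$$

The last line uses $\mathcal Q[\hat f]\le\mathcal Q[f]$. Together with (8), this yields

$$
\|\Delta\|^2\le C\rho\,(N_b+\mathcal Q[f])\quad\text{on }\mathcal E.\tag{9}
$$

**Step 5: the criterion at the truth.** The means of $\bar R_2[f]$ and $\bar R_k[f]$ are entrywise bounded, by Lemmas 1(b) and 2(a). They contribute at most $CN_b$ to $\mathbb E\mathcal Q[f]$. Let $Z_2$ and $Z_k$ be the centered arrays.

Apply $\nabla$ to $Z_2$ along the block index. By (3) and Lemma 1(a), each resulting entry is a signed sum of at most $C\rho$ centered entries of $\hat\mu_1$ and $\hat\mu_2$. Different sums use disjoint sets of entries. By Lemma 2(b), their covariance matrix has operator norm at most $C\rho v\le C/\ell$.

Apply $\nabla$ to $Z_k$ along $i_k$. Each resulting entry is $\rho^{-1}$ times a signed sum of at most $C\rho$ centered entries of $\hat\mu_1$ and $\hat\mu_k$, again over disjoint sets. The covariance norm is at most $C(v+v_0)/\rho$ in mode (c) and $Cv$ in mode (d). Both are at most $C/\ell$.

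By (4), the coefficients of $Z_2$ and $Z_k$ on $\xi_{J_1,\alpha}\otimes\xi_{J_2,\beta}$ have variances at most $C(J_1/\alpha)^2/\ell$ and $C(J_2/\beta)^2/\ell$ respectively. On each $J_1\times J_2$ slice, therefore,

$$
\mathbb E\|\Pi Z_2\|^2+\mathbb E\|(I-\Pi)Z_k\|^2
\le\frac C\ell\left\{\sum_{\alpha\le J_1}\frac{\alpha J_2}{J_1}\frac{J_1^2}{\alpha^2}+\sum_{\beta\le J_2}\frac{\beta J_1}{J_2}\frac{J_2^2}{\beta^2}\right\}
\le CJ_1J_2.
$$

Summing over slices gives $\mathbb E\mathcal Q[f]\le CN_b$. By (9) and Step 3, $\mathbb E[\|\Delta\|^2\mathbb I_{\mathcal E}]\le Cm^p$ in all four modes.

**Step 6: from heights to function values.** Work on $\mathcal E$. The difference $D=\Lambda_f(i)-\Lambda_{\hat f}(i)$ depends only on the cell $(i_1,\ldots,i_p)$. Suppose that $D\ge4C_0$; the case $D\le-4C_0$ is symmetric. By (6) on the face $i_1=1$, we have $i_1\ge D/(2L)$.

At least $D/4$ values of $i_0$ satisfy $-D/2\le\Lambda_{\hat f}(i)\le0$. For each of them, every integer $t\in(i_1-D/(2L),\,i_1]$ has $\Lambda_{\hat f}(z,t)\le0<\Lambda_f(z,t)$. Hence $|\Delta(z)|\ge D/(2L)$.

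Now $\|\Delta\|^2$ is the sum of $|\Delta(z)|$ over the points $(z,t)$ at which exactly one of $\Lambda_f,\Lambda_{\hat f}$ is positive. The points above our cell contribute at least $D^2/(8L)$. Thus $\sum_{\rm cells}D^2\le C(m^p+\|\Delta\|^2)$. By the Lipschitz property,

$$
\|\hat f-f\|^2\le Cm^{-2}\big(1+m^{-p}\|\Delta\|^2\big)\quad\text{on }\mathcal E.
$$

Taking expectations and using $\mathbb P(\mathcal E^c)\le m^{-2}$ completes the proof. ∎

### A.4 Upper bounds in Theorems 2 and 3

The partitioning estimator on the target data has root mean squared error at most $Cn_0^{-1/(p+2)}$ for Lipschitz regression functions (Györfi et al., 2002, Theorem 4.3). We truncate it to the known bound on $f^{(0)}$. This settles $r=0$, so let $r\ge1$.

**Theorem 2.** Put $\eta=n^{-1/(p+2\gamma)}\vee\tau_r$. Let $m$ be the largest power of two with $2C_1m\eta\log N\le1$. If there is no such $m\ge2$, any bounded estimator has error at most $C\eta\log N$.

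Otherwise $m\le N$, so $m\eta\le1/(2\ell)$ and $v\le1/(2\ell)$. We check that one of the modes applies.

- If $r=1$, then $mv_0=(m\tau_1)^{p+1}\le1/\ell$. Mode (a) applies.
- If $r\ge3$, mode (d) applies.
- If $r=2$ and $\tau_2=n^{-1/(p+2\gamma+1)}$, then $mv\le1/\ell$. Mode (b) applies.
- In the remaining case, $v_0v=(m\tau_2)^{2p+2\gamma}\le1/(4\ell^2)$. Let $\rho$ be the largest power of two with $\rho v\ell\le1$. Then $\rho>1/(2v\ell)\ge v_0\ell$. Mode (c) applies if $\rho\le m$, and mode (b) applies otherwise.

Theorem 1 with $g_k^\circ=g_k$ gives error at most $C\eta\log N$. Use LSB if $\eta<n_0^{-1/(p+2)}$ and the partitioning estimator otherwise. ∎

**Theorem 3.** Split the target sample into two halves, which changes the rates only by constants. Choose $m$ and the mode as above for the first half, with $\eta$ replaced by $\eta\vee n_0^{-1/3}$. If no $m\ge2$ exists, use the partitioning estimator. Otherwise $m\le n_0^{1/3}$.

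We first build a net of error laws. Let $T=C_3m\log^2m$. For $g\in\mathcal G$, truncate the integral defining its characteristic function to $|y|\le R=C\log m$. The error is at most $Le^{-R/2}$. Then replace $e^{\mathrm ity}$ by its Taylor polynomial with $d=\lceil e^2TR\rceil$ terms. For $|t|\le T$, the further error is at most $(TR)^d/d!\le e^{-d}$.

Thus, on $[-T,T]$, every such characteristic function is within $m^{-\gamma-3}/4$ of a ball of radius two in a normed space of real dimension $2d\le Cm\log^3m$. The volumetric covering bound gives a net inside $\mathcal G$, at the accuracy of Condition 3, with log-cardinality at most $Cm\log^4m$. The recalibrations have a uniform $1/m$-net on $[-(p+1)L,(p+1)L]$ with log-cardinality at most $Cm$.

Using the sources and the first target half, run Algorithm 1 for every choice of $r\wedge3$ working laws from the net. Compose each output with every recalibration in the second net, and add the partitioning estimator from the first half. The resulting family $\mathcal H$ is uniformly bounded, and $\log|\mathcal H|\le Cm\log^4m$. By Theorem 1, one member with a nonrandom index has mean squared error at most $Cm^{-2}$.

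Select $\hat h\in\mathcal H$ by least squares on the $n'$ remaining target observations. Condition on $\mathcal H$. For $h\in\mathcal H$, put $d_h=h-f^{(0)}$, and let $V_h$ be the sum of $d_h(X)^2-2d_h(X)\epsilon^{(0)}$ over these observations. By Conditions 1(a) and 2(a) and boundedness,

$$
\mathbb Ee^{-V_h/4}\le\big\{\mathbb Ee^{-d_h(X)^2/8}\big\}^{n'}\le e^{-cn'\|d_h\|^2}.
$$

Summing over $h$ and applying Jensen's inequality gives $\mathbb E[cn'\|d_{\hat h}\|^2-V_{\hat h}/4]\le\log|\mathcal H|$. Also, $\mathbb EV_{\hat h}\le\min_h\mathbb EV_h\le Ln'\min_h\|d_h\|^2$. Removing the conditioning,

$$
\mathbb E\|\hat h-f^{(0)}\|^2\le C\,\mathbb E\min_{h\in\mathcal H}\|d_h\|^2+Cn_0^{-2/3}\log^4n_0.
$$

This proves the upper bound. The last inequality also holds for arbitrary sources. Since $\mathcal H$ contains the partitioning estimator and $p\ge2$, its right side is always at most $Cn_0^{-2/(p+2)}$. ∎

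### A.5 Lower bounds in Theorems 2 and 3

Take $g_k=g_*$ and standard normal target errors. Let $U$ be uniform on the cube, let $\sigma(x)=x_1+\cdots+x_p$, and let $h>0$ be small. The base model is $X=U$ and $S=\sigma(U)$.

We use Assouad's lemma in the following form (Tsybakov, 2009, Section 2.7.2). Suppose that models are indexed by one sign for each of several disjoint regions, and that the target regression function on a region depends only on its sign. Suppose that the squared $L_2$ distances between the two versions, summed over the regions, are at least $ch^2$. If changing one sign changes the law of all the data by at most $1/2$ in total variation, then the minimax root mean squared error is at least $c'h$.

By Pinsker's inequality, it is enough to make the total variation or Kullback–Leibler divergence of each sample a sufficiently small constant.

For $d\ge1$, fix a nonzero $b_d\in C_c^\infty((0,1)^d)$ that changes sign when any two coordinates are exchanged. A symmetric bump times $\prod_{j<j'}(x_j-x_{j'})$ will do. Scale these functions to have sufficiently small $C^1$ norm, and put $b_0=1$.

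**Clusters of tiles.** A *tile* is a region with two modifications of the base model, labelled $+$ and $-$. Translating a tile by $a$ moves $(x,s)$ to $(x+a,\,s+\sigma(a))$.

Given vectors $a_1,\ldots,a_J$, a *cluster* consists of the translates of a tile by $\sum_j\eta_ja_j$ for $\eta\in\{0,1\}^J$. If the cluster has sign $\omega$, the translate indexed by $\eta$ has label $\omega(-1)^{\eta_1+\cdots+\eta_J}$. This is the sign pattern of Prouhet (1851).

**Lemma A.1.** *Let $q=\lceil\gamma\rceil$ and $J\le C$. Suppose that the vectors $a_j$ include $he_k,2he_k,\ldots,2^{q-1}he_k$. Let $\nu$ be the difference between the contributions of the $+$ and $-$ tiles to the density of $(X_{-k},S)$. Consider two models that satisfy Condition 1 and differ only in the sign of one cluster. If $\epsilon\sim g_*$ is independent of $X$, the $\chi^2$ divergence between their laws of $(X_{-k},S+\epsilon)$ is at most $Ch^{2\gamma}\|\nu\|^2$.*

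*Proof.* A translation along $e_k$ fixes $X_{-k}$ and shifts $S$. The difference of the two densities of $(X_{-k},S)$ is therefore

$$
\delta=\prod_{j=0}^{q-1}(1-\mathsf T_{2^jh})\,\delta_0.
$$

Here $\mathsf T_a$ shifts $s$ by $a$, and $\delta_0$ is a signed sum of at most $C$ translates of $\nu$, supported in a bounded set.

The density $g_*$ is that of a difference of two independent Gamma$(\gamma/2,1)$ variables. Hence

$$
g_*(y)=\frac{e^{-|y|}}{\Gamma(\gamma/2)^2}\int_0^\infty\{x(x+|y|)\}^{\gamma/2-1}e^{-2x}\,dx\ge ce^{-3|y|/2}.
$$

Since $S$ is bounded, both observed densities are at least $ce^{-3|y|/2}$. The divergence is thus at most $C\sum_\pm\|(\delta*g_*)e^{\pm3y/4}\|^2$, where the convolution is in $s$.

Apply Plancherel's identity on the lines $\operatorname{Im}\zeta=\pm3/4$. On these lines, the multiplier acting on $\check\delta_0$ satisfies

$$
|1+\zeta^2|^{-\gamma/2}\prod_{j=0}^{q-1}\big|1-e^{-\mathrm i2^jh\zeta}\big|\le C|\zeta|^{-\gamma}(1\wedge h|\zeta|)^q\le Ch^\gamma.
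$$

Finally, $\|\delta_0e^{\pm3s/4}\|\le C\|\nu\|$. ∎

**Construction 1: any $r$.** Keep the covariates uniform. On the tile $[0,h]^p$, set $f=\sigma\pm hb_p(\cdot/h)$. Form clusters using the vectors $2^jhe_k$ for $0\le j<q$ and $k\in[p]$. Each cluster is a cube of side $2^qh$, and we fill a constant fraction of the unit cube with them. All resulting functions lie in $\mathcal F$, and the total squared separation is at least $ch^2$.

Suppose that a source omits two covariates. Exchange those two local coordinates within a tile. This preserves the uniform law, $\sigma$ and the recorded covariates, and it exchanges the labels. The law of such a source does not depend on any sign.

If a source omits one covariate, then $\nu$ is bounded and supported on a set of measure $O(h^p)$. By Lemma A.1, the divergence of its sample is at most $Cnh^{p+2\gamma}$. The divergence of the target sample is at most $Cn_0h^{p+2}$. We obtain the lower bounds

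$$
c\,n_0^{-1/(p+2)}\quad\text{if }r=0,\qquad c\,\big(n_0^{-1/(p+2)}\wedge n^{-1/(p+2\gamma)}\big)\quad\text{for every }r.\tag{10}
$$

**Moving a covariate.** The next two constructions keep $S=\sigma(U)$ and set

$$
X=T_\pm(U)=U\pm hb(U)e_1
$$

on a tile. In both, $b$ is smooth and compactly supported inside the tile, and the gradient of $hb$ is uniformly small.

Then $T_\pm$ maps the tile diffeomorphically onto itself. The covariate density and the partial derivatives of $f_\pm=\sigma\circ T_\pm^{-1}$ lie in $[1/2,2]$, so Condition 1 holds. Moreover,

$$
|f_-(T_+x)-f_+(T_+x)|=|f_-(T_+x)-f_-(T_-x)|\ge h|b(x)|.
$$

For the functions $b$ used below, the squared separation on a tile is therefore at least $ch^2$ times its volume. A source that omits $X_1$ has the same law under both labels.

**Construction 2: $r=1$.** Use the tile $[0,1]\times[0,h]^{p-1}$ with

$$
b(x)=b_1(x_1)\,b_{p-1}(x_{-1}/h).
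$$

Fill a constant fraction of the cube with translates, and give each its own sign.

A source that records $X_1$ must omit at least two of the other covariates. By the exchange argument, its law does not depend on the signs. So no source carries information about them.

For the target, the covariate densities and the regression functions differ by $O(h)$ on a set of volume $h^{p-1}$. The divergence of the sample is at most $Cn_0h^{p+1}$. This gives the lower bound $c\tau_1$.

**Construction 3: $r=2$.** For $h\le\lambda\le c$, use a tile elongated along the level sets:

$$
\{0\le x_1+x_2\le h,\ 0\le x_2\le\lambda\}\times[0,h]^{p-2},
$$

$$
b(x)=b_1\Big(\frac{x_1+x_2}h\Big)\,b_1\Big(\frac{x_2}\lambda\Big)\,b_{p-2}\Big(\frac{x_3}h,\ldots,\frac{x_p}h\Big).
$$

Form clusters using $2^jhe_2$ for $0\le j<q$. The tiles of a cluster have disjoint interiors. They lie in a region of the same shape, with its first two widths multiplied by $2^q$. Hence disjoint translates of the cluster fill a constant fraction of the cube.

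A source that records both $X_1$ and $X_2$ omits at least two other covariates, so it carries no information about the signs. Neither does a source that omits $X_1$. Every remaining source observes a function of $(X_{-2},Y)$.

To apply Lemma A.1, use the volume-preserving coordinates $(U_1,U_3,\ldots,U_p,S)$. Holding all but the first fixed also fixes $U_1+U_2$. The map $U_1\mapsto X_1$ then has derivative $1+O(h/\lambda)$. Thus $|\nu|\le Ch/\lambda$, and $\nu$ is supported on a set of measure $\lambda h^{p-1}$. The divergence of each source sample is at most

$$
Cn\,h^{p+2\gamma+1}/\lambda.\tag{11}
$$

The target laws agree outside the cluster, so the target samples differ by at most $Cn_0\lambda h^{p-1}$ in total variation.

Choose a small $c_1$, then a much smaller $c_2$, and put

$$
h=c_2\big(n_0^{-1/(p+2)}\wedge\tau_2\big),\qquad\lambda=c_1\big\{1\wedge(n_0h^{p-1})^{-1}\big\}.
$$

If $\lambda\ge h$, the target distance is at most $Cc_1$. The bound (11) equals

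$$
Cc_1^{-1}\big(nh^{p+2\gamma+1}\vee n_0nh^{2p+2\gamma}\big),
$$

which is small by the choice of $c_2$. If $\lambda<h$, then $n_0h^p>c_1$. Hence $nh^{p+2\gamma}\le c_2^{2p+2\gamma}/c_1$ is small, and Construction 1 applies with this $h$. In both cases the lower bound is $c(n_0^{-1/(p+2)}\wedge\tau_2)$.

Combining Constructions 2 and 3 with (10) proves the lower bound in Theorem 2.

**Construction 4: recalibration.** The unknown-error model contains all the preceding models. For the remaining term, take $f=\sigma$ and uniform covariates. Let

$$
\Phi(s)=s+h\sum_j\omega_j\,b_1\{(s-s_j)/h\},
$$

where the intervals $(s_j,s_j+h)$ are disjoint and fill a constant fraction of $[1/2,1]$.

The sources do not depend on the signs. The density of $\sigma(U)$ is bounded above and below on $[1/2,1]$. So the total squared separation is at least $ch^2$, and changing one sign gives target divergence at most $Cn_0h^3$. Taking $h=cn_0^{-1/3}$ completes the proof of Theorem 3. ∎

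### A.6 Proof of Proposition 2

The partitioning estimator gives both upper bounds.

(a) Keep the covariates uniform. On cubes of side $h$, use $f=\pm hb(\cdot/h)$ in local coordinates. Here $b\in C_c^\infty((0,1)^p)$ is nonzero, has small $C^1$ norm, and changes sign under each reflection $x_j\mapsto1-x_j$. Every source omits a coordinate, and reflecting that coordinate exchanges the labels. Only the target is informative, with divergence at most $Cn_0h^{p+2}$. Assouad's lemma gives the claim.

(b) Use Construction 1 with an integer $q\ge1$ such that $p+2q\ge a(p+2)$. Let $g$ be the standard normal density. Moving the finite differences in the proof of Lemma A.1 onto $g$ gives

$$
|(\delta*g)(x_{-k},y)|\le Ch^q\,\|\delta_0(x_{-k},\cdot)\|\sup_{|s|\le C}|g^{(q)}(y-s)|.
$$

The square of this supremum, divided by $\inf_{|s|\le C}g(y-s)$, is integrable in $y$. Each source sample therefore has divergence at most $Cnh^{p+2q}$, which is small for $h=cn_0^{-1/(p+2)}$. ∎
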